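\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newtheorem{program}{Program}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
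\newcommand{\Err}{\textnormal{\textsc{Error}}}
\newcommand{\Tot}{\textnormal{\textsc{TotalError}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Strategies for the Matrix Mechanism:\\ A Proof by Two Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix mechanism of Li, Hay, Rastogi, Miklau and McGregor answers linear
queries privately by combining noisy measurements of other queries, known as a
strategy. Their main theorem identifies the strategy of least total error as
the solution of a semidefinite program with a rank constraint.

We give a short, elementary proof of this theorem for the original program.
Each semidefinite constraint, written as a quadratic form, is a sum of two
squares and a remainder, and the remainder displays the error of one query.
This identity replaces the block inverse, the Schur complement criterion and
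the covariance calculation. The proof also shows that the program excludes rank
deficient strategies and attains its minimum.

Two independent supplements follow. We show that over a domain of size $n$ a
strategy never needs $n(n+3)/2$ or more nonzero coefficients, and we obtain the
comparison of the hierarchical and wavelet strategies from the parallelogram law.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{dmns} limits how much any one record can influence
what is published about a database. For counting queries it is usually enforced
with Laplace noise, and more noise is needed when one record contributes to
many queries. An analyst with a workload of overlapping queries may therefore
do better to measure some other queries and reconstruct the desired answers.

Li et al.~\cite{li10} formalized this idea as the \emph{matrix mechanism} and
asked which queries should be measured. Their main result
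\cite[Theorem~3]{li10} is that the best choice of $m$ queries is given by an
explicit rank-constrained semidefinite program. Their proof expresses both the
error and the constraints through the inverse of the strategy's Gram matrix.
For the error this takes a covariance calculation. For the constraints it takes
the inverse of a block matrix, followed by a Schur complement.

In this paper we connect the constraints to the error directly. The mechanism
estimates a query by a weighted sum of noisy measurements. If $\rr$ is the
vector of weights, the error is $2\|\rr\|^2$ after normalization. Shifting by
this same vector turns the quadratic form of the query's constraint into
\[
\|\cdots\|^2+\|\cdots\|^2+(u-2\|\rr\|^2)\,s^2 ,
\]
and the two squares can be made to vanish together with $s=1$. The constraint
thus says that the variable $u$ bounds the error, and the theorem follows. The
argument also covers two points that the original proof passes over: the block
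inverse does not exist for rank deficient strategies, and the minimum has to be
attained.

Section~\ref{sec:back} fixes definitions and Section~\ref{sec:error} expresses
error through the weights. The main theorem is proved in
Section~\ref{sec:main}, using only Proposition~\ref{prop:error}. The supplements
are a bound on the size of an optimal strategy (Section~\ref{sec:size}) and a
short comparison of two strategies for range queries (Section~\ref{sec:apps}).
Section~\ref{sec:related} compares our argument with earlier ones.

\section{Background}\label{sec:back}

We write $\A^t$ for the transpose, $\|\cdot\|$ for the Euclidean norm, $\e_i$
for the $i$th coordinate vector, and $[n]=\{1,\dots,n\}$. The notation
$\Z\succeq0$ means that $\Z$ is symmetric with a nonnegative quadratic form.

\subsection{Queries and strategies}

The data is a column vector $\x$ of $n$ counts. A \emph{linear query} is a row
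vector $\w$, with answer $\w\x$. A \emph{workload} $\W$ and a \emph{strategy}
$\A$ are matrices whose rows are queries. The rows of $\W$ are denoted $\w_i$.

\begin{definition}[Sensitivity and support]
The \emph{sensitivity} $\Delta_\A$ is the largest $L_1$ norm of a column of
$\A$. We say $\A$ \emph{supports} $\w$ if $\w$ is in its row space, or
equivalently if $\A\z=\zero$ implies $\w\z=0$. A \emph{strategy for $\W$} is
one that supports every $\w_i$.
\end{definition}

When $\W$ is invertible, the strategies for $\W$ are exactly the matrices of
full rank, meaning rank $n$. These are the strategies considered in~\cite{li10}.

\subsection{The matrix mechanism}

\begin{definition}[Weights]\label{def:weights}
If $\A$ supports $\w$, the \emph{weight vector} $\rr=\rr_\A(\w)$ is the unique
vector in the column space of $\A$ with $\rr^t\A=\w$.
\end{definition}

It exists and is unique because the solutions of $\rr^t\A=\w$ form a translate
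of the orthogonal complement of the column space.

\begin{definition}[Matrix mechanism]
Given an $m\times n$ strategy $\A$, the mechanism draws a vector $\bb$ of $m$
independent Laplace variables of scale $1$. It estimates each supported query
$\w$ by
\[
\rr_\A(\w)^t\bigl(\A\x+(\Delta_\A/\epsilon)\,\bb\bigr).
\]
\end{definition}

This is the mechanism of~\cite{li10}: their least squares weights
$\A(\A^t\A)^{-1}\w^t$ satisfy both conditions of Definition~\ref{def:weights}.
The vector in parentheses is $\epsilon$-differentially private~\cite{dmns},
although no proof below uses this fact.

\section{The Analysis of Error}\label{sec:error}

Let $\Err_\A(\w)$ be the mean squared error of the estimate of $\w\x$, and let
$\Tot_\A(\W)=\sum_i\Err_\A(\w_i)$.

\begin{proposition}[Error from weights]\label{prop:error}
If $\A$ supports $\w$, then
$\epsilon^2\,\Err_\A(\w)=2\Delta_\A^2\,\|\rr_\A(\w)\|^2$.
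\end{proposition}

\begin{proof}
The estimate is $\w\x+(\Delta_\A/\epsilon)\sum_j r_jb_j$, and the $b_j$ are
independent with mean $0$ and variance $2$.
\end{proof}

\begin{example}
Let $\A$ measure $x_1+x_2$, $x_1$ and $x_2$, so that $\Delta_\A=2$. The query
$x_1$ has weights $\frac13[1,2,-1]^t=\frac13\A[2,-1]^t$ and error
$16/(3\epsilon^2)$.
\end{example}

The next fact is needed only for the two supplements.

\begin{proposition}[Comparing strategies]\label{prop:compare}
Let $c>0$ and suppose $\|\A\z\|^2\le c\,\|\B\z\|^2$ for all $\z$. If $\A$
supports $\w$, then so does $\B$, and
$\|\rr_\B(\w)\|^2\le c\,\|\rr_\A(\w)\|^2$.
\end{proposition}

\begin{proof}
If $\B\z=\zero$ then $\A\z=\zero$, so $\B$ supports $\w$. Now choose $\z$ with
$\B\z=\rr_\B$. By Cauchy--Schwarz,
$\|\rr_\B\|^2=\rr_\B^t\B\z=\w\z=\rr_\A^t\A\z\le\sqrt c\,\|\rr_\A\|\,\|\rr_\B\|$.
\end{proof}

\section{Optimization}

\begin{problem}[\textsc{MinError}]
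Among the strategies $\A$ for a workload $\W$, find one for which
$\Tot_\A(\W)$ is least.
\end{problem}

We first treat a fixed number $m$ of strategy queries, and then show how large
$m$ needs to be.

\subsection{Solving \textsc{MinError} with $m$ queries}\label{sec:main}

Below is Program~5.1 of~\cite{li10}. Its formulation presupposes that $\W$ is
invertible, and full rank strategies require $m\ge n$.
Corollary~\ref{cor:general} relaxes both conditions.

\begin{program}[Least total error]\label{prog}
Over $\A,\CC\in\R^{m\times n}$, $\uu\in\R^n$ and $\Z\in\R^{n\times n}$, minimize
$\sum_i u_i$ subject to
\begin{gather}
\begin{bmatrix}
2\I_m & -\A\W^{-1} & \zero\\
-(\A\W^{-1})^t & (\W^t)^{-1}\Z\W^{-1} & \e_i\\
\zero & \e_i^t & u_i
\end{bmatrix}\succeq0 \qquad (i\in[n]), \label{eq:psd}\\
-c_{ji}\le a_{ji}\le c_{ji},\qquad \sum_{k=1}^m c_{ki}\le1
\qquad (i\in[n],\ j\in[m]), \label{eq:sens}\\
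\rank\begin{bmatrix}\I_m&\A\\ \A^t&\Z\end{bmatrix}=m. \label{eq:rank}
\end{gather}
\end{program}

All the matrix entries are affine in the variables, so this is a semidefinite
program with a rank constraint.

\begin{theorem}[Optimal strategy]\label{thm:main}
Let $\W$ be an invertible $n\times n$ workload and let $m\ge n$.
Program~\ref{prog} has an optimal solution. In every optimal solution
$(\A,\CC,\uu,\Z)$, the matrix $\A$ is a strategy for $\W$ with the least total
error among all $m\times n$ strategies for $\W$, and
$\sum_iu_i=\epsilon^2\,\Tot_\A(\W)$.
\end{theorem}

\begin{proof}
\emph{The constraints.} Some $\CC$ satisfies \eqref{eq:sens} exactly when
$\Delta_\A\le1$. Constraint \eqref{eq:rank} says that the lower rows are
combinations of the $m$ upper rows. The coefficients can only be $\A^t$, so it
says that $\Z=\A^t\A$. With this $\Z$, the quadratic form of \eqref{eq:psd} at
the vector $(\y,\W\z,s)$ is
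\[
F=\|\y\|^2+\|\A\z-\y\|^2+2s\,\w_i\z+u_is^2 .
\]
As $\W$ is invertible, \eqref{eq:psd} means that $F\ge0$ for all $\y,\z,s$.

This forces $\A$ to support $\w_i$. Indeed, for $\y=\zero$, $s=1$ and $\z$ in
the kernel of $\A$ we have $F=2\w_i\z+u_i$, which is unbounded below unless
$\w_i$ vanishes on that kernel. Given support, let $\rr_i=\rr_\A(\w_i)$. Then
$\w_i\z=\rr_i^t\y+\rr_i^t(\A\z-\y)$, and so
\begin{equation}\label{eq:squares}
F=\|\y+s\rr_i\|^2+\|\A\z-\y+s\rr_i\|^2+\bigl(u_i-2\|\rr_i\|^2\bigr)s^2 .
\end{equation}
Both squares vanish when $s=1$, $\y=-\rr_i$ and $\A\z=-2\rr_i$, and such a $\z$
exists because $\rr_i$ is in the column space. Hence \eqref{eq:psd} holds if
and only if $\A$ supports $\w_i$ and $u_i\ge2\|\rr_i\|^2$.

\emph{The objective.} By Proposition~\ref{prop:error} and $\Delta_\A\le1$, every
feasible point has $\sum_iu_i\ge\epsilon^2\,\Tot_\A(\W)$. Conversely, let $\B$
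be any $m\times n$ strategy for $\W$. The matrix $\B/\Delta_\B$ has sensitivity
$1$ and weights $\Delta_\B\rr_\B(\w_i)$, so it extends to a feasible point of
value $\epsilon^2\,\Tot_\B(\W)$. An optimal solution therefore satisfies
\[
\epsilon^2\,\Tot_\A(\W)\ \le\ \sum_iu_i\ \le\ \epsilon^2\,\Tot_\B(\W)
\]
for every such $\B$, including $\B=\A$.

\emph{Existence.} The feasible set is nonempty: take for $\B$ a basis of the row
space of $\W$, padded with zero rows. It is closed, since \eqref{eq:rank} is the
equation $\Z=\A^t\A$. On it $\A$, $\CC$ and $\Z$ are bounded and each
$u_i\ge0$. The sublevel sets of $\sum_iu_i$ are thus compact, and the minimum is
attained.
\end{proof}

The familiar two-block form of the constraint (compare~\cite{yuan16}) needs only
one square, and it applies to rectangular and singular workloads.

\begin{corollary}[Arbitrary workloads]\label{cor:general}
Theorem~\ref{thm:main} holds for every nonzero $p\times n$ workload and every
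$m\ge\rank\W$, if we take $\uu\in\R^p$ and replace \eqref{eq:psd} by
\[
\begin{bmatrix}\Z&\w_i^t\\ \w_i&u_i/2\end{bmatrix}\succeq0\qquad(i\in[p]).
\]
\end{corollary}

\begin{proof}
The form at $(\z,s)$ is $\|\A\z\|^2+2s\,\w_i\z+u_is^2/2$. Its nonnegativity
forces support as before. Given support, it equals
$\|\A\z+s\rr_i\|^2+(u_i/2-\|\rr_i\|^2)s^2$, and the square vanishes at $s=1$,
$\A\z=-\rr_i$. So the constraint has the same meaning as before, and the last
two steps of the proof are unchanged.
\end{proof}

\subsection{The size of an optimal strategy}\label{sec:size}

Li et al.\ state without proof that $n^2$ strategy queries suffice when the
workload has entries in $\{-1,0,1\}$~\cite[Section~5.1]{li10}. A dimension count
gives a bound for all real workloads, and it limits the number of nonzero
coefficients as well as the number of queries.

\begin{theorem}[Sparse strategies]\label{thm:sparse}
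Let $N=n(n+3)/2$. For every $m\times n$ strategy $\A$ there is an $m\times n$
strategy $\B$, with fewer than $N$ nonzero entries, that supports every query
$\w$ supported by $\A$ and has $\Err_\B(\w)\le\Err_\A(\w)$.
\end{theorem}

\begin{proof}
Among the $m\times n$ matrices $\B$ with $\Delta_\B=\Delta_\A$ and
$\B^t\B-\A^t\A\succeq0$, choose one with the fewest nonzero entries.
Propositions~\ref{prop:error} and~\ref{prop:compare} give the claims about
support and error.

Suppose $\B$ has at least $N$ nonzero entries. Consider the following equations
in a scalar $\gamma$ and a matrix $\D$ that is zero wherever $\B$ is zero:
\[
\B^t\D+\D^t\B=\gamma\I_n,\qquad \sum_j\sign(b_{ji})\,d_{ji}=0\quad(i\in[n]).
\]
By symmetry these are $n(n+1)/2+n=N$ homogeneous linear equations, and there are
more than $N$ unknowns. Take a nonzero solution, negated if necessary so that
$\gamma\ge0$. Then $\D\ne\zero$, since otherwise $\gamma=0$ too. The signed
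column sums vanish, so $b_{ji}d_{ji}<0$ for some entry.

Increase $s$ from $0$ until a nonzero entry of $\B+s\D$ first reaches zero. No
entry has crossed zero, so each column keeps its $L_1$ norm. Moreover
\[
(\B+s\D)^t(\B+s\D)-\B^t\B=s\gamma\I_n+s^2\D^t\D\succeq0 .
\]
This contradicts the choice of $\B$.
\end{proof}

Adding or deleting zero rows does not change error. Hence Program~\ref{prog}, or
its variant in Corollary~\ref{cor:general}, with $m=N-1$ solves
\textsc{MinError} over strategies of every size. Here $n\le N-1\le n^2$, because
$n^2-(N-1)=(n-1)(n-2)/2$.

\section{Application: Hierarchies and Wavelets}\label{sec:apps}

Let $n=2^k$ and place the counts at the leaves of a complete binary tree. The
hierarchical strategy $\HH_n$ of Hay et al.~\cite{hay} measures the sum under
each node. The wavelet strategy $\Y_n$ of Xiao et al.~\cite{xiao}, as normalized
in~\cite{li10}, measures the total and, at each internal node, the difference
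between the sums under its two children. Both have sensitivity $k+1$.

The following is Theorem~11 of~\cite{li10}. It is proved there by finding all
eigenvalues and eigenvectors of both Gram matrices by induction.

\begin{theorem}[Equivalence up to a factor of two]
For every linear query $\w$,
\[
\tfrac12\,\Err_{\Y_n}(\w)\le\Err_{\HH_n}(\w)\le2\,\Err_{\Y_n}(\w).
\]
\end{theorem}

\begin{proof}
Fix $\z\in\R^n$ and let $\sigma=\sum_iz_i$. At each internal node apply
$(a+b)^2+(a-b)^2=2(a^2+b^2)$ to the sums $a,b$ of $\z$ under its children.
Adding over the internal nodes gives
\[
\bigl(\|\HH_n\z\|^2-\|\z\|^2\bigr)+\bigl(\|\Y_n\z\|^2-\sigma^2\bigr)
=2\bigl(\|\HH_n\z\|^2-\sigma^2\bigr),
\]
that is,
\[
\|\Y_n\z\|^2+\sigma^2=\|\HH_n\z\|^2+\|\z\|^2 .
\]
Now $\sigma^2\le\|\Y_n\z\|^2$ and $\|\z\|^2\le\|\HH_n\z\|^2$, so each of
$\|\Y_n\z\|^2$ and $\|\HH_n\z\|^2$ is at most twice the other. Since $\HH_n$
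supports every query and the sensitivities agree,
Propositions~\ref{prop:error} and~\ref{prop:compare} give both bounds.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Li et al.~\cite{li10}. The mechanism, the program,
its optimality and the normalization of sensitivity are theirs, as is the
reading of constraints \eqref{eq:sens} and \eqref{eq:rank}. Our contribution to
Theorem~\ref{thm:main} is the treatment of \eqref{eq:psd}, together with the
arguments for support and attainment. The journal version~\cite{li15} also gives
a rank-constrained formulation. As we recall it, that version uses a two-block
constraint and analyzes it by diagonalizing the Gram matrix; we have not
rechecked this against the text. Yuan et al.\ give a two-block formulation in
the appendix of~\cite{yuan16}. Corollary~\ref{cor:general} shows that this form
needs no diagonalization either.

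The shortest other route we know to Theorem~\ref{thm:main} uses the generalized
Schur complement criterion~\cite{albert}, \cite[Appendix~A.5.5]{boyd}. One
eliminates the block $2\I_m$, eliminates the possibly singular Gram block using
a pseudo-inverse and a range condition, and then identifies the resulting
expression $\w(\A^t\A)^+\w^t$ with the error. Completing the square is the
classical idea behind that criterion, and we do not claim it. The saving comes
from completing it in the space of measurements, where the required shift is
the weight vector that the mechanism already uses. Both eliminations and the
identification then become the single identity \eqref{eq:squares}, which is
checked by expanding two squares.

Describing error by reconstruction weights is also known.
Proposition~\ref{prop:error} is the error formula of~\cite{li10} in the factored
form used for the low-rank mechanism of Yuan et al.~\cite{yuan12}. They optimize
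over factorizations of $\W$, which gives a bilinear program and does not address
the constraints of Program~\ref{prog}. The extension of the mechanism to rank
deficient strategies appears in Li and Miklau~\cite{li13}.
Proposition~\ref{prop:compare} is a form of the standard fact that inversion
reverses the semidefinite order.

The proof of Theorem~\ref{thm:sparse} follows the pattern of Carath\'eodory's
theorem, which also underlies support bounds in experimental
design~\cite{pukelsheim} and is akin to rank bounds for semidefinite
programs~\cite{pataki}. Here we perturb individual coefficients, and the
second-order term $\D^t\D$ has the favorable sign. We have not seen this bound
stated for the matrix mechanism.

Other work concerns finding good strategies in practice~\cite{hdmm}, or
estimating the optimal error for particular workloads such as prefix
sums~\cite{arkhipov,bhowmik}. Our results do not bear on those estimates.

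\section{Conclusion}

We have proved the optimality theorem for the matrix mechanism from one
sum-of-squares identity, with no inverse or decomposition of the strategy. With
a smaller constraint the same proof covers all workloads, and $n(n+3)/2-1$
strategy queries always suffice. The rank constraint still makes the program
non-convex, and we make no claim about the time needed to solve it. It would be
useful to know whether the sparsity in Theorem~\ref{thm:sparse} can speed up
that search.

\end{document}
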